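# SNNs Can Simulate Transformers (At a Price): The Spike-Timing Cost of Long-Range Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Fishell and Honnuraiah bounded the cost of learning long-range dependencies with non-leaky integrate-and-fire (nLIF) networks that receive each token as a volley of spike latencies. We ask which long-range dependencies these networks can represent, and how precisely their spikes must be timed to do so. Every language recognized by a fixed-precision Transformer, in the C-RASP sense, is recognized at all lengths by a single feedforward nLIF network. The price is set by the loop gain $\rho$, the spectral radius of the absolute weight matrix. In the worst case, the best tolerable jitter on sequences of length $S$ is $e^{-\Theta(S)}$ for $\rho=0$, $S^{-\Theta(1)}$ for $0<\rho<1$, and constant for $\rho=1$. The last regime needs no feedback except mutual inhibition within pairs of neurons. Among languages with a neutral filler token, constant jitter leaves feedforward networks exactly the $\mathcal R$-trivial languages, and networks with $\rho<1$ exactly the regular languages. Excitatory feedforward networks retain only the two trivial languages.

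## Introduction

An nLIF neuron never loses charge, so it looks like an ideal long-term memory. Fishell and Honnuraiah [1] nevertheless argue that spiking neural networks (SNNs) built from these neurons are poorly suited to long sequences. Building on the causal pieces of Dold and Petersen [2], they give a Lipschitz bound exponential in the sequence length and propose lateral inhibition as a remedy. They also describe the carry-over between tokens as a weak form of attention.

An upper bound on sensitivity leaves open whether any task requires that sensitivity. We therefore fix the task and ask how much spike jitter a network that solves it can tolerate. The answer depends on one feature of the encoder in [1]: every input channel fires exactly once per token. All sequences of a given length deliver the same charge, and they differ only in timing.

Earlier work treats other models. Maass [3] simulated Turing machines with recurrent spiking networks and exact timing, storing numbers in differences between spike times. We borrow that device. Noise reduces analog systems with bounded state to regular languages [4], and Gaussian noise reduces recurrent analog networks to definite languages [5]. These theorems do not cover nLIF networks, whose potentials are unbounded below and whose charge is conserved under jitter. Hundrieser et al. [6] represent finite-memory spike-train functions with feedforward networks. Guo et al. [7] approximate softmax by lateral inhibition, using a time budget that grows with the number of inputs.

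Our networks are fixed, spend constant time per token, and are correct at every length. To our knowledge, neither the feedforward simulation nor the following classification was known.

| Loop gain | Best tolerance for Transformer languages (worst case) | Languages with a neutral token recognized under constant jitter |
|---|---|---|
| $\rho=0$ (feedforward) | $e^{-\Theta(S)}$ | exactly the $\mathcal R$-trivial ones |
| $0<\rho<1$ | $S^{-\Theta(1)}$ | exactly the regular ones |
| $\rho=1$ | constant | includes all of C-RASP |

## Results

## 1 Timing Tolerance in the Non-Leaky Integrate-&-Fire Model

Time is measured in units of the synaptic time constant, and potential in units of the threshold. We write $[\cdot]$ for an indicator. The positive constants $c,C$ may change from line to line. They never depend on the input word, its length, or the jitter.

**Assumption 1.1 (Model).**

1. *A network has finitely many input channels, neurons and synapses. A synapse $f$ runs from a source $j(f)$, either a channel or a neuron, to a neuron. It has a real weight $w_f\neq0$ and a delay $d_f>0$. Parallel synapses are allowed, as in [8].*
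2. *The encoder has a period $\Delta>0$ and offsets $\theta_j(a)\in(0,\Delta)$ for the letters $a$ of a finite alphabet $\Sigma$. On the word $a_1\cdots a_S$, channel $j$ fires at the times $(s-1)\Delta+\theta_j(a_s)$. We call $[(s-1)\Delta,s\Delta]$ window $s$.*
3. *If the $k$-th spike of $j(f)$ is emitted at time $t$, it arrives through $f$ at time $\alpha=t+d_f+\xi_{f,k}$. In an **$\varepsilon$-run**, where $\varepsilon\le1$, every jitter $\xi_{f,k}$ lies in $[0,\varepsilon]$.*
4. *An arrival at time $\alpha$ injects the current $w_fe^{-(t-\alpha)}$ for $t\geq\alpha$. Neuron $i$ starts at a potential $v_i<1$, integrates its current without leak, fires at potential $1$, and resets instantly to $0$.*
5. *A decoder accepts or rejects as a measurable function of $S$ and of the cumulative spike counts $n_i(t)$ for $t$ in the last window.*

The encoder and decoder are part of the network. Our constructions use only a simple decoder, which checks whether one neuron fires in a fixed part of the last window.

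Put $h(t)=\max(0,1-e^{-t})$. The **drive** $U_i$ of neuron $i$ is its potential without resets. The true potential is $U_i-n_i$, so

$$U_i(t)=v_i+\sum_{f\to i}\ \sum_{\alpha\text{ through }f}w_f\,h(t-\alpha),\qquad n_i(t)=\max\Big(0,\Big\lfloor\max_{u\le t}U_i(u)\Big\rfloor\Big).\tag{1}$$

For neurons $i,j$, let $J_{ij}$ be the sum of $|w_f|$ over the synapses from $j$ to $i$. The **loop gain** $\rho$ is the spectral radius of $J$. It is zero exactly when the network is feedforward.

The **tolerance** $\varepsilon(S)$ of a network for a language $L$ is the supremum of the $\varepsilon$ such that all $\varepsilon$-runs on nonempty words of length at most $S$ are classified correctly. It is zero if there is no such $\varepsilon$. The network recognizes $L$ **robustly** if $\inf_S\varepsilon(S)>0$.

A **C-RASP** formula is built from the grammar

$$\phi::=a\mid\neg\phi\mid\phi\wedge\phi\mid t_1<t_2,\qquad t::=1\mid\#[\phi]\mid t+t.$$

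At position $s$, the formula $a$ means $a_s=a$, and $\#[\phi]$ counts the positions $r\le s$ at which $\phi$ holds. A word is accepted if the formula holds at its last position.

Yang, Cadilhac and Chiang [9, Theorem 3.1] prove that $L$ is definable in this way if and only if $\langle\mathrm{BOS}\rangle L$ is recognized by a fixed-precision Transformer. Their Transformers are future-masked, have no positional encoding, and round everywhere except inside the attention average.

A letter $\circ$ is **neutral** for $L$ if inserting or deleting it never changes membership. It lets us put any distance between the relevant tokens. An example in C-RASP is $\mathrm{MAJ}\subseteq\{a,b,\circ\}^*$, defined by $\#[b]<\#[a]$. A language is **$\mathcal R$-trivial** if it has a deterministic finite automaton that never returns to a state it has left [10].

**Theorem 1.1 (The Price of Attention).**

1. *Every C-RASP language is recognized by each of the following:*
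   - *a feedforward network with $\varepsilon(S)\ge ce^{-\Delta S}$;*
   - *for any $g>0$, a network with $\rho\le g$ and $\varepsilon(S)\ge cS^{-3}$;*
   - *a network with $\rho=1$ and $\varepsilon(S)\ge c$.*
2. *For $\mathrm{MAJ}$, every feedforward network has $\varepsilon(S)\le Ce^{-cS}$, and every network with $\rho<1$ has $\varepsilon(S)\le CS^{-c}$.*
3. *A language with a neutral letter is robustly recognized by a feedforward network if and only if it is $\mathcal R$-trivial. It is robustly recognized by a network with $\rho<1$ if and only if it is regular.*

Section 2 proves the feedforward statements, and Section 3 proves the rest. Both impossibility results start from the next lemma. Its contraction argument is the one used for reflection maps in queueing theory [11]. See [12] for related count estimates in SNNs.

**Lemma 1.2 (Rigid Spike Counts).** *If $\rho<1$, there are rates $r_i\ge0$ such that $|n_i(t)-r_it|\le C$ throughout every run on every word.*

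*Proof.* Give each channel the rate $1/\Delta$. For the neurons, solve

$$r_i=\max\Big(0,\sum_{f\to i}w_fr_{j(f)}\Big).$$

The right-hand side is a map $\Phi$ with $|\Phi(r)-\Phi(r')|\le J|r-r'|$ coordinatewise. Some power of $\Phi$ is a contraction, so a solution exists.

Fix a run and let $E_j=\sup_t|n_j(t)-r_jt|$. This is finite because the run has finite duration and delays are positive. It is at most $1$ for a channel. The number $N_f(u)$ of arrivals through $f$ by time $u$ lies between $n_j(u-d_f-1)$ and $n_j(u)$, where $j=j(f)$. Hence

$$\sum_{\alpha\text{ through }f} h(t-\alpha)=\int_0^te^{-(t-u)}N_f(u)\,du$$

is within $E_j+C$ of $r_jt$. By (1), the vector of neuron errors satisfies $E\le C\mathbf 1+JE$. Iterating gives $E\le C\sum_{k\ge0}J^k\mathbf 1$. □

Call a source **active** if its rate is positive and **dormant** otherwise. When $\rho<1$, the lemma has three consequences:

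- Every source fires a bounded number of times per unit time.
- Every active source fires in every time interval of length $C$ within the run.
- The dormant neurons together fire at most $K$ times, for an integer $K$ depending only on the network.

## 2 Feedforward SNNs and Transformers

### 2.1 Computing with Spike-Time Differences

The nLIF dynamics are piecewise linear in the variable $e^t$ [13]. Two arrivals with weights $1$ and $-1$ leave the residue $e^{-t}(e^{\alpha^-}-e^{\alpha^+})$ in the drive. Residues from different tokens add, so synapses form prefix sums. We organize this arithmetic as a small programming language.

A **register program** has input registers $y_a=[a_s=a]$ and work registers $y_1,\dots,y_m$, which are initially zero. At each token it executes, for $k=1,\dots,m$,

$$y_k\leftarrow(1+\beta_k)\,\ell_k',\qquad\beta_k=[\ell_k>0].$$

Here $\ell_k$ and $\ell_k'$ are fixed linear forms in the current contents of the registers other than $y_k$. They may also use the **traces**

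$$\bar y(s)=\sum_{r=1}^s\lambda^{s-r}y(r),\qquad\lambda=e^{-\Delta},$$

of the input registers and of $y_1,\dots,y_{k-1}$. The output is $\beta_m$. Any other test may be declared **latched**, which means that $\beta_k$ stays $1$ once it has been $1$.

The program is **acyclic** if the relation "instruction $k$ reads register $j$ or its trace" has no cycle. In a **$\delta$-execution**, each assignment may err by $\delta$, and a test with $|\ell_k|\le\delta$ may go either way.

**Lemma 2.1 (Compilation).** *Given a program and $\Delta,M,g>0$, there is a network with $\rho\le g$, feedforward if the program is acyclic, with the following property. For small $\varepsilon$, every $\varepsilon$-run encodes a $C\varepsilon$-execution, up to and including the first assignment of a value outside $[-M,M]$, if there is one. The decoder returns the output of that execution.*

The proof is in App. B. We use three programming conventions.

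- The constant $1$ is $\sum_ay_a$, and the test $-1>0$ gives a plain assignment.
- After $y\leftarrow(1+[\ell>0])\cdot1$, the form $y-1$ holds the outcome of the test as a bit, with error at most $\delta$.
- Boolean operations use the tests $\frac12-b>0$ and $b+b'-\frac32>0$. These have constant margin, so errors in bits do not accumulate.

### 2.2 Simulation Without Feedback

A trace discounts old tokens. To count with it, we scale each new token down by exactly the amount that the old ones have already faded.

**Theorem 2.2.** *For every $\Delta>0$, every C-RASP language is recognized by a feedforward network with $\varepsilon(S)\ge ce^{-\Delta S}$.*

*Proof.* The quantity $\lambda^s=1-(1-\lambda)\sum_a\bar y_a(s)$ is an available linear form. Set $y_0\leftarrow\lambda^s$, and compute a bit $b_\phi$ for each subformula, from the inside out. For each counted subformula, set

$$y_\phi\leftarrow\big(1+[b_\phi>\tfrac12]\big)\lambda^s.$$

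If all bits so far are correct, then

$$\big|\bar y_\phi(s)-\bar y_0(s)-\lambda^s\,\#[\phi](s)\big|\le\frac{2\delta}{1-\lambda}.$$

For a comparison $t_1<t_2$, we therefore have a linear form within $C\delta$ of $\lambda^s(t_2-t_1-\frac12)$. This number has the required sign and has modulus at least $\lambda^S/2$. By induction, all bits are correct when $\delta\le c\lambda^S$. The program is acyclic and its registers stay in $[-3,3]$, so Lemma 2.1 applies. □

### 2.3 Necessity of Exponential Precision

The exponential cost cannot be avoided, even if the jitter is random and errors are allowed. In a **random $\varepsilon$-run**, the jitters are independent and uniform on $[0,\varepsilon]$. The next lemma shows that a token is usually erased completely after $O(\log(2/\varepsilon))$ steps, unless a dormant neuron fires.

**Lemma 2.3 (Erasure).** *Fix a feedforward network. Let $0<\varepsilon\le1$, let $H\ge C\log(2/\varepsilon)$ be an integer, let $x,z$ be words, and let $a,\circ$ be letters. Put $T_0=|x|\Delta$ and $T_1=T_0+(H+1)\Delta$. The random $\varepsilon$-runs on $xa\circ^Hz$ and $x\circ^{H+1}z$ can be coupled so that, with probability at least $11/12$, one of the following holds:*

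1. *a dormant neuron fires during $(T_0,T_1]$ in at least one run;*
2. *all drives and counts agree from time $T_1-\Delta$ on.*

*Proof.* Number the neurons $1,\dots,N$ in topological order. Put $\tau_i=T_0+\Delta+i(R+C')$, where $C'$ is a large constant and $R$ is chosen below. We construct the coupling in this order. Unless (1) occurs or a coupling step fails, the following will hold after step $i$:

- The counts of the channels, and of the active neurons up to $i$, agree from $\tau_i$ on.
- The counts of the dormant neurons up to $i$ agree at all times.

This holds for $i=0$. Once it ceases to hold, use identical jitters on all remaining synapses.

**Matching one synapse.** Consider a synapse $f$ into neuron $i$. If its source is dormant, use identical jitters in the two runs. Its contributions to the two drives are then equal.

If its source is active, let $t^*$ be its first spike after $\tau_{i-1}+R$. This spike has the same time and the same index $k^*$ in both runs, and $t^*\le\tau_{i-1}+R+C$. Use identical jitters for all indices other than $k^*$.

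Let $B$ and $B'$ be the sums of $e^\alpha$ over the arrivals of spikes emitted by time $\tau_{i-1}$. Both are at most $Ce^{\tau_{i-1}}$, by Lemma 1.2. We want the two remaining jitters $\xi,\xi'$ to satisfy

$$B+e^{t^*+d_f+\xi}=B'+e^{t^*+d_f+\xi'}.\tag{2}$$

This says that $e^{\xi'}=e^\xi+\eta$, where $|\eta|\le Ce^{-R}$ and $\eta$ is already determined. The density of $e^\xi$ is unimodal with maximum $1/\varepsilon$, so a shift by $\eta$ changes its law by at most $|\eta|/\varepsilon$ in total variation.

Conditionally on all earlier choices, we can therefore make $\xi$ and $\xi'$ each uniform while (2) fails with probability at most $Ce^{-R}/\varepsilon$. Each run keeps its correct law, and the two runs coincide up to $T_0$.

The contribution of $f$ to the drive is

$$w_f\Big(N_f(t)-e^{-t}\sum_{\alpha\le t}e^\alpha\Big).$$

By (2), it is the same in both runs for $t\ge t^*+d_f+1$.

**Matching the neuron.** The two drives of neuron $i$ now agree from some time $\tau'\le\tau_{i-1}+R+C$ on.

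If $i$ is active, it fires in both runs during $(\tau',\tau'+C]$. From then on, the maximum in (1) is attained after $\tau'$, so the counts agree. This happens by time $\tau_i$ if $C'$ is large.

If $i$ is dormant and (1) of the lemma does not occur, its counts agree up to $T_1$. They continue to agree because the drives do.

Take $R=\log(C/\varepsilon)$ with $C$ large enough that the failure probabilities sum to at most $1/12$. The condition on $H$ ensures that $\tau_N\le T_1-\Delta$. □

**Theorem 2.4 (Exponential Precision).** *Let $L$ have a neutral letter and not be $\mathcal R$-trivial. Suppose that the random $\varepsilon$-run of a feedforward network classifies each nonempty word of length at most $S$ correctly with probability at least $2/3$. Then*

$$\varepsilon\le Ce^{-cS}.$$

*If all weights are positive, this holds for every language with a neutral letter other than $\emptyset$ and $\Sigma^*$.*

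*Proof.* Assume $\varepsilon>0$, and write $x^{-1}L=\{z:xz\in L\}$. A *chain* is a sequence $L=L_0,\dots,L_m$ with $L_{k+1}=a_k^{-1}L_k\ne L_k$ for letters $a_k$. If chains had bounded length, there would be finitely many sets $x^{-1}L$, and none could recur after being left. Then $L$ would be $\mathcal R$-trivial.

So fix a chain with $m=8K+1$, and fix words $z_k$ lying in exactly one of $L_k$ and $L_{k+1}$. Take the least $H$ allowed by Lemma 2.3, and suppose that

$$S\ge m(H+1)+\max_k|z_k|.$$

We build words $x_j$ of length $j(H+1)$, for $0\le j\le m$, with two properties:

- $x_j^{-1}L=L_k$ for some $k\le j$.
- The expected number of dormant spikes while reading $x_j$ is at least $j/8$.

Start with the empty word. Given $x_j$ with $j<m$, exactly one of $x_ja_k\circ^Hz_k$ and $x_j\circ^{H+1}z_k$ lies in $L$. Under any coupling, their outputs differ with probability at least $1/3$. By Lemma 2.3, a dormant neuron fires during the new block, in at least one run, with probability at least $1/4$. For one of the two words this probability is at least $1/8$. Append that word's block to $x_j$ to obtain $x_{j+1}$.

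The word $x_m$ produces more than $K$ dormant spikes in expectation, which is impossible. Hence $S\le C\log(2/\varepsilon)$.

If all weights are positive, a dormant neuron has only dormant sources. By induction along the network, it never fires. Thus $K=0$, and a chain of length one suffices. Every language other than $\emptyset$ and $\Sigma^*$ has such a chain. □

The theorem applies to $\mathrm{MAJ}$, to parity, and even to the one-bit task "the last non-neutral letter is $a$". Its last sentence covers the positive-weight networks of [1, Assumption 2.1]. They need exponentially fine timing just to report whether an $a$ has occurred.

### 2.4 What Survives Constant Jitter

**Theorem 2.5.** *Every $\mathcal R$-trivial language is robustly recognized by a feedforward network.*

*Proof.* Order the states of the automaton so that transitions never go down. Let the bit $E_q$ say that $q$ has been entered, and let $X_q$ say that it has been left. For the initial state, $E_q$ is the constant $1$. All other bits start at $0$.

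At each token, first copy the old bits. Then update them with latched tests:

- Set $X_q$ if the old $E_q$ holds and the current letter leads out of $q$.
- Set $E_q$ if, for some $p<q$, the old $E_p\wedge\neg X_p$ holds and the current letter leads from $p$ to $q$.

By induction, $E_q\wedge\neg X_q$ holds exactly for the current state. A final test checks whether that state is accepting. The program is acyclic, because $X_q$ depends only on $E_q$ and the letter, and $E_q$ depends only on lower states and the letter. Every test has constant margin, so Lemma 2.1 gives constant tolerance. □

Li and Cotterell [14] show that strictly masked softmax Transformers without positional encodings, with rounding also inside attention, recognize exactly the $\mathcal R$-trivial languages. On languages with a neutral letter, robust feedforward nLIF networks therefore have exactly the power of those Transformers.

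## 3 Implications for Inhibitory Circuitry

### 3.1 Effect of Weak Feedback

A weak synapse can shift a spike substantially when the potential approaches threshold slowly. Arbitrarily weak feedback can therefore keep timing information from fading.

**Theorem 3.1.** *Let $g>0$. Networks with $\rho\le g$ recognize every regular language robustly, and every C-RASP language with $\varepsilon(S)\ge cS^{-3}$.*

*Proof.* For a regular language, keep one bit per state, storing the bit of the initial state complemented. At each token, copy these bits and update them by Boolean operations. Then apply Lemma 2.1.

For a C-RASP formula, keep a scale $u$, initially $1$ and stored as $u-1$. Keep a counter $c_\phi$ for each counted subformula and for the always true formula $\top$. At each token, do the following, using scratch registers so that no instruction reads itself.

1. Compute the bit $b=[c_\top<1]$.
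2. Multiply $u$ and every counter by $(1+[b>\frac12])/2$.
3. Evaluate the subformulas from the inside out, adding $u$ to $c_\phi$ when $\phi$ holds. Decide $t_1<t_2$ using the linear form in $u$ and the counters that represents $u(t_2-t_1-\frac12)$.

Whichever way the first test goes, all registers are rescaled by the same factor. Let $u_s=2^{-k}$, where $k$ is the number of halvings performed through token $s$. While the subformula bits are correct, a $\delta$-execution satisfies

$$|u-u_s|\le Cs\delta,\qquad|c_\phi-u_s\#[\phi](s)|\le Cs^2\delta.$$

Take $\delta\le cS^{-3}$ and put $m_s=su_s$, so that $m_1=1$. For $s\ge2$, a halving occurs only if $m_{s-1}\ge\frac12$, and then $m_s\in[m_{s-1}/2,\,m_{s-1}]$. It is omitted only if $m_{s-1}\le\frac32$, and then $m_s\in[m_{s-1},\,2m_{s-1}]$. Hence $\frac14\le m_s\le3$.

The registers therefore stay bounded. Each comparison has margin at least $u_s/2\ge1/(8S)$, which exceeds the error $CS^2\delta$. All bits are correct by induction, and Lemma 2.1 applies. □

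Weak feedback cannot remove the dependence on $S$. By Lemma 1.2, the spike counts hold only a bounded amount of information, so everything else must be stored in timing.

**Lemma 3.2 (Few Distinguishable Histories).** *Let $\rho<1$, and let $\varepsilon>0$ be below a constant depending on the network. For every $n$, the words of length $n$ fall into at most $\varepsilon^{-C}$ classes with the following property. If $x,x'$ are in the same class and $z$ is any word, there are $2\varepsilon$-runs on $xz$ and $x'z$ whose counts agree from time $T=n\Delta$ on.*

*Proof.* Put $R=2\log(1/\varepsilon)$ and $\mu=\frac12\varepsilon^3\min_f|w_f|$. The *nominal time* of an arrival is its emission time plus its delay.

**Rounding the state.** Given $x$, assign jitters to the spikes emitted by time $T$, in order of nominal time.

- Before $T-R$, use zero jitter.
- In $[T-R,\,T-\varepsilon/2]$, choose a jitter in $[0,\varepsilon/2]$ that puts $\sum w_fe^{\alpha-T}$ in $\mu\mathbb Z$. The sum is over the arrivals assigned so far to the same target. This is possible because the new term sweeps an interval of length at least $\mu$.
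- After $T-\varepsilon/2$, choose a jitter in $[\varepsilon/2,\varepsilon]$ that gives a *provisional* arrival time in $\frac\varepsilon2\mathbb Z$. This time exceeds $T$.

Call a neuron *busy* if it receives an arrival of the second kind, and *idle* otherwise. Let $I_i$ be its current at time $T$. A busy neuron has $I_i\in\mu\mathbb Z\cap[-C,C]$. An idle neuron has $|I_i|\le C\varepsilon^2$.

The class of $x$ records the counts $n_i(T)$, the synapses and provisional times of the spikes in transit, the set of busy neurons, and their currents. By Lemma 1.2, there are at most $\varepsilon^{-C}$ classes. The class also determines

$$A_i=v_i+\sum_{f\to i}w_fN_f(T)=U_i(T)+I_i.$$

An idle neuron has received a bounded number of arrivals. Indeed, when $R$ is large, either all its sources are dormant or $T\le C$. Its value $A_i$ thus lies in a fixed finite set. Since $A_i<n_i(T)+1+C\varepsilon^2$, for small $\varepsilon$ we get

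$$A_i\le n_i(T)+1\qquad\text{for every idle }i.\tag{3}$$

**Merging two runs.** For spikes emitted after $T$, let the provisional time be the nominal time. Make every arrival after $T$ occur $\varepsilon$ later than its provisional time, with one exception for each idle neuron.

The exception is that neuron's earliest provisional arrival, with ties broken by a fixed rule. Say it has time $p$ and weight $w$. Let it occur at $p+\eta$ in one run and at $p+\eta'$ in the other, where $\eta,\eta'\in[0,\varepsilon]$ satisfy

$$I_i+we^{p+\eta-T}=I_i'+we^{p+\eta'-T}.\tag{4}$$

Such a choice exists because $|I_i-I_i'|\le C\varepsilon^2$. All jitters are now at most $2\varepsilon$.

Suppose the counts agree on $[T,t]$. Then the provisional arrivals agree up to $t+\min_fd_f$. Up to that time, busy neurons have equal drives and hence equal counts.

Consider an idle neuron. By (3), it cannot fire before its exceptional arrival. By (4), after that arrival its drive follows the same monotone curve $A_i+w-Be^{-t}$ in either run, until the next arrival. No other arrival precedes $p+\varepsilon$. By continuity of the two drives, this curve is below $n_i(T)+1$ at both $p+\eta$ and $p+\eta'$, and hence between them. So neither run fires before the two drives coincide.

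The counts therefore agree up to $t+\min_fd_f$, and induction completes the proof. □

**Theorem 3.3.** *Let $\rho<1$. Every robustly recognized language with a neutral letter is regular. For $\mathrm{MAJ}$, the tolerance satisfies $\varepsilon(S)\le CS^{-c}$.*

*Proof.* A nonregular language has arbitrarily many prefixes that are pairwise distinguished by suffixes. Using the neutral letter, give the prefixes a common length and make the suffixes nonempty. Lemma 3.2 then rules out any fixed positive tolerance.

For $\mathrm{MAJ}$, let $n=\lfloor S/2\rfloor$. If $0\le k<k'\le n$, the suffix $b^k\circ$ distinguishes $a^k\circ^{n-k}$ from $a^{k'}\circ^{n-k'}$ within total length $S$. Hence $n+1\le\varepsilon^{-C}$ for every small $\varepsilon$ with $2\varepsilon<\varepsilon(S)$. □

### 3.2 Sufficiency of Lateral Inhibition at Threshold Strength

Lemma 1.2 fails at $\rho=1$. Suppose two neurons inhibit each other with weight $-1$. A spike of either one then removes one unit of charge from both. Input timing can decide which of them fires, so the pair converts timing into spike counts.

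Consider an ordered list of such pairs $(P,Q)$, and let $\nu_i(s)$ be the number of spikes of neuron $i$ in window $s$. Assign two sequences $A_s,B_s$ to each pair. Each is a fixed integer combination of $1$, $s$, the indicators $[a_s=a]$, and the quantities $\nu_i(s)$ and $\sum_{r\le s}\nu_i(r)$ for neurons $i$ of earlier pairs.

**Lemma 3.4 (Inhibitory Pairs).** *There is a network whose only cycles are these pairs and which behaves as follows in all $\varepsilon$-runs with $\varepsilon$ below a positive constant. For each pair, with $m_0=0$ and $m_s=\max(m_{s-1},A_s,B_s)$,*

$$\nu_P(s)=(A_s-m_{s-1})_+,\qquad\nu_Q(s)=\big(B_s-\max(m_{s-1},A_s)\big)_+.\tag{5}$$

The proof is in App. C.

**Theorem 3.5 (Robust Simulation).** *Every C-RASP language is robustly recognized by a network with $\rho=1$ whose only feedback is mutual inhibition, of weight $-1$, within disjoint pairs of neurons.*

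*Proof.* For each subformula, we construct a neuron that fires once in window $s$ if the subformula holds at $s$, and is silent otherwise. Its cumulative count is then $\#[\phi]$.

Let $F_s\ge0$ be an available integer combination. Take $A_s=s-F_s$ and $B_s=s$. Then $m_s=s$, and (5) gives $\nu_P(s)=[F_s=0]$. The choices

$$F_s=1-[a_s=a],\qquad F_s=\nu_\phi(s),\qquad F_s=2-\nu_\phi(s)-\nu_\psi(s)$$

give the formulas $a$, $\neg\phi$ and $\phi\wedge\psi$.

For a comparison, take $A_s=s+t_1(s)$ and $B_s=s+t_2(s)$. Both sequences are positive and strictly increasing. By (5), $\nu_Q(s)>0$ exactly when $t_1(s)<t_2(s)$. Two of the zero tests above turn this into the required neuron.

The matrix $J$ is block triangular with diagonal blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so $\rho=1$. □

This completes the proof of Theorem 1.1.

## Discussion

The three regimes correspond to three ways of storing a count. Our feedforward network keeps it in a synaptic current, which fades exponentially. With weak feedback, the count circulates as a spike-time difference, which does not fade but has limited resolution. With inhibition at threshold strength, the count becomes charge, which jitter can delay but cannot change.

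These results support the emphasis on inhibition in [1], although they neither use nor establish its sample-complexity bounds. Exponentially fine timing is required of every feedforward network that solves the tasks of Theorem 2.4. Lateral inhibition removes the requirement for all of C-RASP, and it does so at the smallest loop gain at which any feedback could.

**Scope note.** The impossibility results allow arbitrary real weights and delays, but they rely on a fixed network and on an encoder that fires each channel once per token. Theorem 2.4 covers random jitter, whereas Theorem 3.3 is proved only for worst-case jitter. The constructions use exact weights and parallel delayed synapses. Theorem 3.5 also uses potentials that are unbounded below and a period $\Delta$ that depends on the formula. We have not optimized the constants in the exponents, and we make no claim about leaky neurons or noise in the weights.

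## Conclusion

A fixed feedforward nLIF network can reproduce the decisions of a fixed-precision Transformer on sequences of every length. In the worst case this takes $\Theta(S)$ bits of timing precision. Arbitrarily weak feedback lowers the cost to $\Theta(\log S)$ bits, and pairwise inhibition at threshold strength lowers it to a constant.

## A Synaptic Shapes & Jitter

A **shape** is a continuous function that vanishes on $(-\infty,d]$ for some $d>0$ and has finitely many pieces of the form $p+qe^{-t}$. At a breakpoint $b$, the two adjacent formulas differ by a multiple of $1-e^{-(t-b)}$. Every shape is therefore a finite sum $\sum_fw_fh(t-d_f)$, which is the response of a bundle of parallel synapses to one spike. A **step** is a shape that increases from $0$ to $1$ on $[d,2d]$ and then stays constant.

Write $t=(s-1)\Delta+\sigma$ in window $s$, and call $\sigma$ the local time. A **clock** is a channel with constant offset $d$. A **profile** is a continuous function $F$ on $[0,\Delta]$, with finitely many pieces of the above form, that is constant on $[0,2d]$. A shape from the clock, together with the initial potential $F(0)$, contributes

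$$F(\sigma)+(s-1)\big(F(\Delta)-F(0)\big)$$

to a drive.

For $0\le\xi\le1$, we have

$$|h(t-\alpha)-h(t-\alpha-\xi)|\le\xi\,e^{1-(t-\alpha)}\,[\alpha\le t].\tag{6}$$

Suppose each source has so far fired a bounded number of times per window. Summing (6) shows that every drive is within $C\varepsilon$ of the drive computed from the same emission times without jitter. The constant does not depend on the elapsed time. Below, we compute drives without jitter and then add this error.

## B Proof of the Compilation Lemma

**Layout.** For each instruction $k$, choose closed intervals $W_{k,1}<\dots<W_{k,4}$ of positive length in $(0,\Delta)$, ordered by $k$. Their convex hull is *slot $k$*. Choose $d>0$ so that all gaps, including those to $0$ and $\Delta$, exceed $4d$. We will choose small constants $\kappa<\frac14$, then $\gamma<d$, and then an upper bound on $\varepsilon$.

A register is stored in two sources that each fire once per window, at local times $\sigma^+$ and $\sigma^-$. Its value $y$ is *defined* from the actual emission times by

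$$e^{\sigma^-}-e^{\sigma^+}=\gamma y.$$

For the input register $y_a$, the plus source is the clock. The minus source is a channel with offset $\log(e^d+\gamma[a_s=a])$. For a work register, the sources are two neurons, called its *twins*, which will fire in its slot.

**Reading registers.** Connect the plus source to a target through a shape $G$, and the minus source through $-G$.

First take $G(t)=e^{-d}h(t-d)$. Once both spikes from window $r$ have arrived, they contribute $\gamma e^{-\sigma}\lambda^{s-r}y(r)$ in window $s$. In later slots of window $s$, the total is therefore $\gamma e^{-\sigma}\bar y(s)$.

Now take $G(t)=e^{-d}h(\min(t-d,\Delta))$. Each pair of spikes contributes the same amount for one period and then cancels exactly. In every slot other than the register's own, only the most recent pair contributes. If that pair comes from the previous window, the known factor $\lambda$ is absorbed into the weights.

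So for any form $\ell$ allowed in instruction $k$, we can give a neuron a **data term** equal to $\kappa\gamma e^{-\sigma}\ell$ throughout slot $k$. The weights are $\kappa$ times constants independent of $\kappa$ and $\gamma$.

An instruction applied to values in $[-M,M]$ produces a bounded value. Also, $|\sigma^+-\sigma^-|\le\gamma|y|$. By (6), the data terms are thus $O(\kappa\gamma)$ at all times under consideration. We may make them, and the jitter errors, as small as we like relative to $\kappa$.

**The test.** Fix an unlatched instruction and drop the index $k$. A *tester* neuron receives the data term for $\ell$. Its profile starts at $\frac12$, rises to exactly $1$ and returns to $\frac12$ within $W_1$, and rises to $\frac32$ within $W_3$. It is constant elsewhere.

By (1), the tester fires exactly once per window, either in $W_1$ or in $W_3$. Put $\beta=1$ in the first case and $\beta=0$ in the second. Then $\beta=1$ if $\ell>C\varepsilon$, and $\beta=0$ if $\ell<-C\varepsilon$.

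**The assignment.** Both twins receive $\kappa$ times a step from the tester. The plus twin also receives the data term for $\ell'$.

Their common profile starts at $\frac12$. Within $W_2$, it increases strictly to $1-\kappa/2$ and then returns to $\frac12$. Within $W_4$, it increases strictly to $\frac32-\kappa$. It is constant elsewhere. The profile and the step together add one unit per window.

Let the two rising parts cross the level $1-\kappa$ at $p_1\in W_2$ and $p_0\in W_4$. Near $p_\beta$, choose the profile to be

$$1-\kappa+\frac{\kappa}{1+\beta}\big(1-e^{p_\beta-\sigma}\big).$$

If $\beta=1$, the step is complete before $W_2$. If $\beta=0$, it is absent during $W_2$ and complete before $W_4$. Each twin therefore first reaches the level $s$ near $p_\beta$, and it never reaches $s+1$ in this window. By (1), it fires exactly once. Solving the two threshold equations gives

$$e^{\sigma^+}=e^{p_\beta}-(1+\beta)\gamma\ell'+O(\varepsilon),\qquad e^{\sigma^-}=e^{p_\beta}+O(\varepsilon).$$

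Since $\gamma$ is fixed, the new register value is $(1+\beta)\ell'+O(\varepsilon)$, as required.

**Latched tests.** Omit the tester's rise in $W_3$. Its drive then stays below $2$, so it fires at most once in the whole run, and only in $W_1$. Put $\beta=1$ from that window on. Its step remains in the drives of the twins permanently.

Let the second rise of the twins end at $\frac32$, and let it equal $1+\kappa(1-e^{p_0-\sigma})$ near $p_0$. The twins now fire near $p_0$ before the tester has fired, and near $p_1$ afterwards. The threshold equations are unchanged.

**Induction and loop gain.** For small $\gamma$ and $\varepsilon$, twin spikes are less than $d/2$ apart. All delays are at least $d$, so the drives up to time $t$ involve only pairs completed by time $t-d/2$. The description above therefore follows by induction on time, in steps of $d/2$. The decoder checks whether the last tester fires in $W_{m,1}$.

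Every weight between neurons is proportional to $\kappa$, so a small $\kappa$ gives $\rho\le g$. Such synapses run only from a tester to its twins, or from a register to an instruction that reads it. An acyclic program thus gives a feedforward network. □

## C Proof of the Inhibitory Pair Lemma

First regard (5) as a definition, and put $A_0=B_0=0$. Since $m_{s-1}\ge\max(A_{s-1},B_{s-1})$, bounded increments of $A$ and $B$ give bounded $\nu_P$ and $\nu_Q$. By induction over the pairs, all these increments and spike numbers are bounded in modulus by a constant $D$.

**Layout.** Take $d=1$. Give each neuron its own unit interval of local time, following the order of the pairs, with $P$ before $Q$. Leave gaps of length $G\ge10$ between these intervals and at both ends of the window. This determines $\Delta$.

Use a clock and one channel per letter. The channel for $a$ fires at offset $1$ if $a_s=a$, and at offset $\Delta-3$ otherwise. During a neuron's own interval, steps supply the following values:

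- A step from the clock supplies $s$.
- A step from the channel for $a$ supplies $s-1+[a_s=a]$.
- A step from an earlier neuron $i$ supplies $\sum_{r\le s}\nu_i(r)$. Subtracting a copy delayed by $\Delta$ gives $\nu_i(s)$.

Constants go into the initial potential. We can thus give $P$ a data term that equals $A_s$ in its own interval. After enlarging $D$, independently of $G$, this term stays within $D$ of $A_s$ throughout window $s$. Do the same for $Q$ and $B_s$.

Give each neuron a profile that equals $-M$ outside its own interval and has maximum $\frac12$ inside it. Take $M>4D+1$, and large enough that all initial potentials are below $1$. Finally, join $P$ and $Q$ in both directions by a single synapse of weight $-1$ and delay $1$.

**Dynamics.** We show by induction on time that each neuron fires only in its own interval and that (5) holds. In particular, $n_P+n_Q=m_{s-1}$ at the start of window $s$. The drive of $P$ is

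$$U_P(t)=\text{data}+\text{profile}-n_Q(t)+\pi(t)+O(\varepsilon),$$

where

$$\pi(t)=\sum_{\text{spikes }t'\le t\text{ of }Q}\big(1-h(t-t'-1)\big)$$

is the inhibition not yet delivered. For large $G$, we have $0\le\pi\le2D$ at all times, and $\pi\le\frac18$ during the interval of $P$. Choose $\varepsilon$ so that the jitter error is at most $\frac18$.

Outside its own interval, the potential of $P$ satisfies

$$U_P-n_P\le A_s+D-M-m_{s-1}+2D+1\le4D+1-M<0,$$

so $P$ does not fire there. Inside the interval, the maximum of $U_P$ is within $\frac14$ of $A_s+\frac12-n_Q$. By (1), $P$ fires exactly enough to raise $n_P+n_Q$ to $\max(m_{s-1},A_s)$.

The same argument shows that $Q$ fires only in its own interval and raises this total to $\max(m_{s-1},A_s,B_s)=m_s$. This is (5). □
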